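# Partially Linear Quantile Regression with Predetermined Regressors: Minimax Rates and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\beta_0$ when the $q$th quantile of $Y_t$, given the current regressors and the whole past, is $g(X_t)+Z_t'\beta_0$. The regressors are bounded but may react to past outcomes in an unknown way. The function $g$ is Hölder of order $s>0$ on $[0,1]^d$. The conditional error density is Hölder of order $r\ge1$ and bounded away from zero at the quantile. Suppose that $Z_t$ keeps some variance given $X_t$ and the past at a fixed lag. Over a large enough class of this kind the minimax rate is $n^{-\nu}$, where

$$\nu=\min\Big\{\frac12,\ \frac{s(4r+1)}{(2s+d)(2r+1)},\ \frac sd\Big\},$$

up to a logarithmic factor at the single value $s=dr/(2r+1)$. Uniform root-$n$ estimation is therefore possible if and only if $s\ge d/2+d/(4r)$. When this inequality is strict, our estimator also attains the semiparametric efficiency bound for every stationary, absolutely regular process in the model with $E\operatorname{Var}(Z_t|X_t)$ nonsingular. It needs no mixing rate, no trimming and no smoothness of the design. Its tuning uses $s$, $r$ and the constant defining the class.

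**JEL codes:** C14, C22. **Key words:** quantile regression, partially linear model, predetermined regressors, efficiency bound, minimax rate.

## 1 Introduction

Conditional quantiles are often fitted to data that arrive over time. In risk measurement the regressors are functions of past returns. In sequential experiments they are chosen after earlier outcomes have been seen. A specification that limits functional form restrictions and keeps an interpretable slope is

$$Y_t=g(X_t)+Z_t'\beta_0+\varepsilon_t,\qquad P[\varepsilon_t<0\mid X_t,Z_t,\text{past}]=q,\qquad t=1,\dots,n,\tag{1}$$

with $X_t\in[0,1]^d$, $Z_t\in\mathbb R^K$ and $g$ unknown.

For independent data, Lee (2003) derived the efficiency bound and gave efficient estimators when $g$ has smoothness $s>3d/2$. Krief (2009), our starting point, combined the demeaning of Robinson (1988) with a smoothed check function. His most general result, Proposition 6, attains a trimmed version of the bound. It assumes independent sampling, uniform convergence rates for estimates of the conditional density and of a conditional expectation operator, and stochastic equicontinuity. Other results for independent data include the efficient sieve estimators of Chen and Pouzo (2009) and the neural network estimator of Zhong and Wang (2024).

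For time series, Komunjer and Vuong (2010) obtain the efficiency bound for parametric quantile models. Cai and Xiao (2012) obtain root-$n$ estimators in semiparametric ones, under stationarity and rate conditions on the mixing coefficients. Work on adaptively collected data has concentrated on conditional means. Deshpande et al. (2018) and Khamaru et al. (2021) treat linear models. Lin, Khamaru and Wainwright (2023) treat partially linear models when the conditional law of $Z_t$ is known or can be estimated. Shen et al. (2026) prove efficiency under a stability condition on the design.

We remove independence and the high level conditions on nuisance estimators, and we find exactly how much smoothness is then required. Under the boundedness and smoothness conditions of Section 5, with

$$s^*=\frac d2+\frac d{4r},\qquad s_*=\frac{dr}{2r+1},$$

we prove the following.

1. Under an overlap condition, and without stationarity or mixing, the minimax rate over a large enough class is $n^{-\nu}$, up to a logarithmic factor when $s=s_*$. It equals $n^{-1/2}$ exactly when $s\ge s^*$. The lower bound holds even if $Z_t$ is randomized by fair coins.
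2. If $s>s^*$, the same estimator is efficient for every stationary, absolutely regular process with $E\operatorname{Var}(Z_t|X_t)$ nonsingular. The mixing may be arbitrarily slow, and the error density may depend on the infinite past in any measurable way.
3. If the error density at zero is constant, as in Krief's homoscedastic case, a variant gives these root-$n$ and efficiency conclusions for all $s>d/2$.

Section 2 describes the efficiency bound. Sections 3 and 4 motivate and define the estimator. Sections 5 and 6 give the assumptions and results. All proofs are in the Appendix.

## 2 The Semiparametric Efficiency Bound

Let $\mathcal F_t$ be generated by the observations dated $t$ or earlier, including the presample if there is one. Let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(X_t,Z_t)$. Write $F_t(\cdot)$ and $f_t(\cdot)$ for the distribution function and density of $\varepsilon_t$ given $\mathcal G_t$, and put $f_t=f_t(0)$. For a stationary process define

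$$\Gamma(x)=\frac{E[f_t^2Z_t|X_t=x]}{E[f_t^2|X_t=x]},\qquad \mathcal I=E[f_t^2(Z_t-\Gamma_t)(Z_t-\Gamma_t)'],\qquad \mathcal V=q(1-q)\mathcal I^{-1},$$

where $\Gamma_t=\Gamma(X_t)$. For independent data $\mathcal V$ is Lee's bound.

To define efficiency under dependence we use the following local alternatives. Fix a polynomial map $u:[0,1]^d\to\mathbb R^K$. Fix also a $C^\infty$ function $\Psi$ on $[0,1]$ that vanishes at both ends and equals one near $q$. For $c\in\mathbb R^K$ put $\tau_t=n^{-1/2}c'(Z_t-u(X_t))$. For $1\le t\le n$ replace $F_t$ by

$$F_t-\{F_t(\tau_t)-q\}\Psi(F_t).\tag{2}$$

Leave unchanged the law of the presample and the law of the regressors given the past. For large $n$ this moves the conditional quantile by exactly $\tau_t$. The new law therefore satisfies (1) with slope $\beta_0+c/\sqrt n$ and function $g-c'u/\sqrt n$.

An estimator $\check\beta$ is *regular* if, for each $(u,\Psi)$, the quantity $\sqrt n(\check\beta-\beta_0)-c$ has a limit law under (2) that does not depend on $c$. Proposition 3 shows that $\mathcal V$ is the bound for regular estimators.

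## 3 Motivation for a Sequential Demeaning

This section is informal. Let $\psi(e)=q-1\{e<0\}$. If the instrument $w_t$ is chosen before $Y_t$ is seen, then $\sum w_t\psi(\varepsilon_t)$ is a martingale whatever the dependence. Replacing $g$ by an estimate $\tilde g$ adds approximately

$$\sum_t w_tf_t\,(g-\tilde g)(X_t).$$

Robinson's demeaning controls this term by estimating a conditional mean of $Z_t$. Under feedback that mean may change at every date, so it cannot be estimated.

We control the sum directly. We record the imbalance accumulated between past instruments and a set of basis functions, and we subtract from $Z_t$ a correction that reduces it. The unknown $f_t$ is replaced by a kernel evaluated at the single residual of date $t$. This proxy is noisy but nearly unbiased. Each spatial resolution uses its own bandwidth, because the fine components of $g$ are small and tolerate more bias.

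## 4 The Estimation Strategy

We use the following notation.

- $|\cdot|$ is the Euclidean or Frobenius norm, $\|v\|_A^2=v'Av$, and $\preceq$ is the order of symmetric matrices.
- For $a>0$, let $\underline a$ be the largest integer strictly below $a$. The Hölder norm $\|\cdot\|_a$ is the maximum of the sup norms of the derivatives of order at most $\underline a$ and the $(a-\underline a)$-Hölder constants of those of order $\underline a$.
- $E_t=E[\cdot|\mathcal G_t]$. A variable dated $t$ is *predictable* if it is $\mathcal G_t$-measurable.

The constants $s,r,L$ are those of Section 5.

**Resolutions.** Put

$$j_0=\Big\lfloor\frac{\log_2n}{2s+d}\Big\rfloor,\qquad j_1=\Big\lfloor\frac{\log_2n}{d}\Big\rfloor,\qquad k_j=2^{jd}.$$

Partition $[0,1]^d$ into $k_j$ cubes of side $2^{-j}$. For each cube take the monomials of degree at most $\underline s$, in coordinates that rescale the cube to $[0,1]^d$, and set them to zero outside it. Let $\pi_j(x)$ list all these functions. Define

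$$\phi_{j_0}(x)=\big(2^{-is}\pi_i(x)\big)_{0\le i\le j_0},\qquad \phi_j(x)=(k_j/n)^{1/2}\pi_j(x)\quad(j_0<j\le j_1).$$

Write $\phi_{tj}=\phi_j(X_t)$ and $A_{tj}=I+\sum_{i\le t}\phi_{ij}\phi_{ij}'$. Sums over $j$ run from $j_0$ to $j_1$.

Choose $\lambda=\lambda(n)\to0$ with $1/\log n\le\lambda\le1$, for instance $\lambda=1/\log n$. Set

$$b_j=(k_j/n)^{1/(2r+1)},\quad \rho_j=b_j^r,\quad \lambda_j=\frac{\lambda}{\{1+\min(j-j_0,j_1-j)\}^4},\quad \eta_j=\frac{\lambda_j}{\rho_j^2}.$$

**First stage.** Let $\xi_t=(Z_t',\phi_{tj_0}')'$, $M_t=I+\sum_{i\le t}\xi_i\xi_i'$ and $\vartheta_0=0$. Let $\vartheta_t^-$ be the projection of $\vartheta_{t-1}$ on $\{\vartheta:|\xi_t'\vartheta|\le3L\}$ in the norm $\|\cdot\|_{M_{t-1}}$. Set

$$\hat m_t=\xi_t'\vartheta_t^-,\qquad \psi_t=\psi(Y_t-\hat m_t),\qquad \vartheta_t=\vartheta_t^-+20L^4M_t^{-1}\xi_t\psi_t.$$

Partition $\vartheta_n=(\tilde\beta',\tilde\theta')'$.

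**Density proxies and weights.** Let $\kappa$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\underline r$. Define

$$D_{tj}=b_j^{-1}\kappa\big((Y_t-\hat m_t)/b_j\big),\qquad D_t=D_{tj_0}.$$

Enumerate as $O_1,O_2,\dots$ the subsets of $\mathbb R^{\mathbb N}$ that restrict finitely many coordinates to intervals with rational endpoints. Form the history $(X_t,Z_t,Y_{t-1},X_{t-1},Z_{t-1},\dots)$, with presample entries set to zero. Let $\iota_t\in\mathbb R^n$ have $i$th entry $2^{-i}$ if this history lies in $O_i$, and zero otherwise. Starting from $\alpha_0=0$, set

$$\alpha_t=\alpha_{t-1}+n^{-1/2}\iota_t(D_t-\iota_t'\alpha_{t-1}).$$

Let $a_t$ be $\iota_t'\alpha_{t-1}$ truncated to $[1/L,L]$.

**Second stage.** Starting from $S_{0j}=0$, define recursively

$$\gamma_{tj}=\eta_jS_{t-1,j}'A_{tj}^{-1}\phi_{tj},\qquad \gamma_t=\sum_j\gamma_{tj},\qquad \chi_t=\frac1{\max(1,|\gamma_t|)},$$

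$$w_t=a_t\chi_t(Z_t-\gamma_t),\qquad S_{tj}=S_{t-1,j}+D_{tj}\phi_{tj}w_t'.$$

The instrument $w_t$ is predictable, and $|w_t|\le2L$ when $|Z_t|\le1$. With $J=n^{-1}\sum_tD_tw_tZ_t'$, the estimator is

$$\hat\beta=\tilde\beta+J^{-1}\frac1n\sum_tw_t\{\psi_t+D_t(\hat m_t-\xi_t'\vartheta_n)\}.\tag{3}$$

If $J$ is singular we take $\hat\beta=\tilde\beta$.

Several ingredients are borrowed. The first stage is an online Newton step (Hazan, Agarwal and Kale 2007) with the projection of Luo et al. (2016). The recursion for $\alpha_t$ is the Widrow–Hoff rule, analyzed as in Cesa-Bianchi, Long and Warmuth (1996). Predictable debiasing weights appear in Deshpande et al. (2018). Steering accumulated imbalances toward zero is the idea of defensive forecasting (Vovk, Takemura and Shafer 2005). The quadratic potential that we use is familiar from online ridge regression (Azoury and Warmuth 2001).

## 5 The Model

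Fix $q\in(0,1)$, $s>0$, $r\ge1$, $L\ge1$ and an integer $p\ge1$. The data satisfy (1).

**Assumption 1.** $X_t\in[0,1]^d$ and $|Z_t|\le1$.

**Assumption 2.** $|\beta_0|\le L$ and $\|g\|_s\le L$.

**Assumption 3.** Almost surely, $F_t(0)=q$, $\|f_t(\cdot)\|_r\le L$ and $f_t(0)\ge1/L$.

**Assumption 4.** Almost surely, $E[\operatorname{Var}(Z_t|X_t,\mathcal F_{t-p})\,|\,\mathcal F_{t-p}]\succeq L^{-1}I$ for all $t>p$.

**Assumption 5.** The process $(Y_t,X_t,Z_t)_{t\in\mathbb Z}$ is strictly stationary and absolutely regular, and $E\operatorname{Var}(Z_t|X_t)$ is nonsingular.

We write $\mathcal P$ for the class of laws satisfying Assumptions 1–4.

**Comments.** Assumptions 4 and 5 are alternatives, and no upper bound uses both. For independent data, Assumption 4 is a quantitative form of the rank condition in Krief's Assumption 8. Allowing $p>1$ permits $Z_t$ to contain functions of lagged outcomes.

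Absolute regularity, or $\beta$-mixing, means that $\operatorname{mix}(l)\to0$. Here $\operatorname{mix}(l)$ is the total variation distance between the joint law of the observations up to date $0$ and from date $l$ on, and the product of their two marginal laws.

Assumption 3 restricts $f_t(e)$ only as a function of $e$. The law of $X_t$ may be discrete, continuous or singular. The errors need no moments, so Krief's restriction $E[\varepsilon|X]=E[\varepsilon]$ is absent.

## 6 Results

Recall $\nu$ from the abstract and $s^*,s_*$ from Section 1.

**Proposition 1 (upper bound).** *Uniformly over $\mathcal P$,*

$$\hat\beta-\beta_0=\begin{cases}O_p(n^{-1/2})&\text{if }s>s^*,\\ O_p(\lambda^{-1/2}n^{-\nu})&\text{if }s\le s^*,\ s\ne s_*,\\ O_p(\lambda^{-1/2}n^{-\nu}\log^3n)&\text{if }s=s_*.\end{cases}$$

**Proposition 2 (lower bound).** *There are $L_0,c>0$, depending only on $(q,d,K,s,r)$, such that for $L\ge L_0$ and all large $n$,*

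$$\inf_{\check\beta}\sup_{P\in\mathcal P}P\big[|\check\beta-\beta_0|\ge cn^{-\nu}\big]\ge\tfrac13 .$$

*This remains true if the supremum is restricted to laws that satisfy Assumption 5 and under which $Z_t$ is uniform on $\{\pm K^{-1/2}\}^K$ and independent of $(X_t,\mathcal F_{t-1})$.*

Let $\mathcal R_n$ be the infimum of the $x$ for which some estimator has $\sup_{\mathcal P}P[|\check\beta-\beta_0|>x]\le1/4$.

**Corollary.** *Let $L\ge L_0$. If $s\ne s_*$, then $\mathcal R_n\asymp n^{-\nu}$. If $s=s_*$, then $n^{-\nu}\lesssim\mathcal R_n\lesssim n^{-\nu}\log^3n$. In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if*

$$s\ge\frac d2+\frac d{4r}.$$

**Comments.** Krief pointed to a trade-off between the smoothness of the nuisance functions and that of the error density. The Corollary gives its exact form for predetermined regressors.

The last part of Proposition 2 separates quantiles from means. In the partially linear mean model, a known assignment rule for $Z_t$ and a consistent estimate of $g$ suffice for the root-$n$ rate (Lin, Khamaru and Wainwright 2023). Here randomization does not improve the minimax exponent at all.

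The proof correlates two nuisance functions through random signs, in the manner of Robins et al. (2009). It also lets the design follow a running estimate, a device used in linear models by Lai and Wei (1982) and Khamaru et al. (2021). In our construction the two hypotheses have exactly the same predictive law until a stopping time.

**Proposition 3 (efficiency).** *Let Assumptions 1–3 and 5 hold, with $s>s^*$.*

*(i) We have*

$$\sqrt n(\hat\beta-\beta_0)=\mathcal I^{-1}\frac1{\sqrt n}\sum_tf_t(Z_t-\Gamma_t)\psi(\varepsilon_t)+o_p(1)\rightsquigarrow\mathcal N(0,\mathcal V),$$

*and $n^{-1}\sum_tw_tw_t'\to\mathcal I$ in probability.*

*(ii) The estimator $\hat\beta$ is regular. If the limit law of a regular estimator has a covariance matrix, that matrix is at least $\mathcal V$.*

**Comments.** Part (i) justifies Wald inference with the variance estimate $q(1-q)(\sum_tw_tw_t')^{-1}$ for $\hat\beta$. The proof uses no convergence rate for estimates of $f_t$ or $\Gamma$. The bias is removed by balancing, and consistency of the weights is needed only for the variance.

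For the homoscedastic case we modify the estimator. Let $\hat f_1=1$. For $t>1$, let $\hat f_t$ be the average of $n^{1/3}\kappa(n^{1/3}(Y_i-\hat m_i))$ over $i<t$, truncated to $[1/L,L]$. In the second stage use $D_{tj}=a_t=\hat f_t$ and $\rho_j=(k_j/n)^{1/2}$, still with $\eta_j=\lambda_j/\rho_j^2$.

**Proposition 4 (homoscedasticity).** *Let $s>d/2$, and restrict attention to laws under which $f_t$ equals an unknown constant $f$. The modified estimator has error $O_p(n^{-1/2})$ uniformly over such laws in $\mathcal P$. Under Assumptions 1–3 and 5 it satisfies the conclusions of Proposition 3, with $\mathcal V=q(1-q)f^{-2}\{E\operatorname{Var}(Z_t|X_t)\}^{-1}$.*

**Comments.** The term $d/(4r)$ in the Corollary is thus due to heteroscedasticity of unknown form.

## 7 Conclusion

Under Assumptions 1–4 with $L$ large, the slope can be estimated uniformly at the root-$n$ rate exactly when $s\ge d/2+d/(4r)$. Above this threshold, Assumptions 1–3 and 5 suffice for efficiency.

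We have not treated adaptation to unknown $(s,r,L)$, efficiency at $s=s^*$, or the logarithmic factor at $s=s_*$. The lower bound is a minimax statement and uses feedback. It does not show that $s\ge s^*$ is necessary for independent data or for one fixed process. For independent data our results therefore complement those that relax the smoothness of $g$ by imposing regularity on other nuisance functions.

## 8 Appendix

We prove the propositions first and the lemmas afterwards. Throughout, $n$ is large and $C$ depends only on $(q,d,K,s,r,L,p,\kappa)$. Under Assumptions 1–4, all stochastic orders are uniform over $\mathcal P$. Put

$$\delta=2^{-j_0s},\qquad k=k_{j_0}\asymp n\delta^2,\qquad h_{tj}=\phi_{tj}'A_{tj}^{-1}\phi_{tj},$$

$$\Delta_t=g(X_t)+Z_t'\beta_0-\hat m_t,\qquad \bar f_t=f_t(-\Delta_t),\qquad \sigma^2=\frac1n\sum_tE(\bar f_t-f_t)^2 .$$

Both $\Delta_t$ and $\bar f_t$ are predictable. We have $E_tD_{tj}=\int\kappa(v)f_t(-\Delta_t+b_jv)\,dv$ and $1/b_j=n\rho_j^2/k_j$. Taylor's theorem and the boundedness of $f_t(\cdot)$ give

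$$0\le\bar f_t\le L,\qquad |E_tD_{tj}-\bar f_t|\le C\rho_j,\qquad E_tD_{tj}^2\le Cn\rho_j^2/k_j.\tag{4}$$

Since $f_t(\cdot)$ is $L$-Lipschitz, Lemma 2 gives $\sigma\le C\delta$. Thus

$$(k_j/n)^{1/2}\le\rho_j\le1,\qquad \rho_j\text{ increases in }j,\qquad \eta_{j_0}\to\infty,\qquad \sigma\to0.\tag{5}$$

Lemmas 3–7 use $D_{tj}$, $\rho_j$ and the predictable sequence $\bar f_t$ only through (4), (5) and the boundedness of $D_{tj}$ for fixed $n$. They allow any predictable $a_t\in[1/L,L]$.

For predictable $U_t$, splitting into conditional means and a martingale shows that (4) implies

$$E\Big|\sum_t(D_{tj}-\bar f_t)U_t\Big|\le C\rho_j\Big(n\sum_tE|U_t|^2\Big)^{1/2}.\tag{6}$$

In particular $J=J^\circ+o_p(1)$, where $J^\circ=n^{-1}\sum_t\bar f_tw_tZ_t'$ is bounded.

### Proposition 1

By Lemma 5, Lemma 6 applies. The leading term of (10) is an average of bounded martingale differences, so it is $O_p(n^{-1/2})$. Also $\sigma\delta\le C\delta^2\le C\delta\rho_{j_0}\le C\mathcal B$, where

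$$\mathcal B=\sum_j2^{-js}\rho_j\lambda_j^{-1/2}.$$

The numbers $2^{-js}\rho_j=n^{-r/(2r+1)}2^{-j(s-s_*)}$ form a geometric sequence. Its end values have orders

$$n^{-s(4r+1)/\{(2s+d)(2r+1)\}}\qquad\text{and}\qquad n^{-s/d}.$$

The factor $(\lambda/\lambda_j)^{1/2}$ grows at most quadratically in the distance from either end. For $s\ne s_*$, it follows that $\mathcal B$ is at most $C\lambda^{-1/2}$ times the larger end value. For $s=s_*$ there is an extra factor $\log^3n$.

If $s>s^*$, both exponents exceed $1/2$. Since $\lambda\ge1/\log n$, we then have $\mathcal B=o(n^{-1/2})$. ∎

### Proposition 2

In this proof constants depend only on $(q,d,K,s,r)$.

**Step 1: ingredients.** Let $e_0=\min(q,1-q)/4$. Choose a compactly supported $C^\infty$ density $f_*$ that equals one on $[-2e_0,2e_0]$ and whose distribution function has $F_*(0)=q$. Choose a $C^\infty$ function $H$ that equals one on $[-e_0,e_0]$ and vanishes outside $[-2e_0,2e_0]$. Let $Z_t$ be as in the statement, and let $\zeta_t$ be the sign of its first coordinate.

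For a large constant $C_1$, and with $\delta_*=N^{-s}$, we make one of two choices:

- (a) $N=\lceil(C_1n)^{1/(2s+d)}\rceil$ and $b=\delta_*^{2/(2r+1)}$;
- (b) $N=\lceil(C_1n)^{1/d}\rceil$ and $b=1$.

In both cases $\delta_*/b\to0$ and $n(\delta_*^2+b^{2r+1})\le2N^d/C_1$. Put $\tau=c_2\delta_*b^r$ for a small constant $c_2\in(0,1)$. Let $\beta_*=(\sqrt K\tau,0,\dots,0)'$, so that $Z_t'\beta_*=\tau\zeta_t$.

Divide $[0,1]^d$ into $N^d$ numbered cubes with local coordinates $v\in[0,1]^d$. Let $\varphi$ be $C^\infty$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For $\omega\in\{\pm1\}^{N^d}$, define on cube $i$

$$g_\omega(x)=\delta_*\varphi(v)\{\omega_i-(2v_1-1)\}.$$

Then $\|g_\omega\|_s\le C$ and $g_\omega(0)=0$.

**Step 2: the laws.** The design rule is the same under every law. It keeps a number $\mu_i$ for each cube, initially zero. At date $t$ it selects the first cube $i$ with $|\mu_i|\le1/2$. Writing $\mu=\mu_i$, it places $X_t$ at $v=((1+\mu)/2,1/2,\dots,1/2)$ in that cube. According as $\omega_i=\pm1$, the value of $g_\omega(X_t)+Z_t'\beta_*$ is then

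$$y_\pm=\delta_*(\pm1-\mu)+\tau\zeta_t .$$

Define

$$T_t(y)=c_{0t}H(y)+c_{1t}\,yH(y/b),\qquad c_{1t}=\frac{\tau\zeta_t}{\delta_*(1-\mu^2)},\qquad c_{0t}=\frac{y_+}{1-\mu}-c_{1t}y_+ .$$

For large $n$ we have $|y_\pm|\le e_0b$. Using $y_+-y_-=2\delta_*$, substitution gives

$$(\pm1-\mu)T_t(y_\pm)=y_\pm.\tag{7}$$

Moreover $|c_{0t}|\le C\delta_*$ and $|c_{1t}|\le2c_2b^r$. For small $c_2$ and large $n$, the derivative $\dot T_t$ therefore satisfies

$$\sup|\dot T_t|\le\tfrac14,\qquad \|\dot T_t\|_r\le C,\qquad \int\dot T_t=0,\qquad \int\dot T_t^2\le C(\delta_*^2+b^{2r+1}).\tag{8}$$

It is supported where $f_*=1$. After $Y_t$ is observed, the rule replaces $\mu_i$ by $\mu-(1-\mu^2)\dot T_t(Y_t)$.

Under $P_0$, the conditional distribution function of $Y_t$ is $F_*$. Under $P_\omega$ it is

$$F_*(y)-(\omega_i-\mu)T_t(y).$$

If no cube is available we say that the design is *exhausted*. From then on it produces *idle* observations, which have $X_t=0$ and an independent error with law $F_*$.

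The law $P_0$ satisfies (1) with zero slope and $g=0$. By (7), $P_\omega$ satisfies (1) with $(\beta_*,g_\omega)$. By (8), its error densities have bounded Hölder norm and are at least $5/8$ at zero. Hence all these laws lie in $\mathcal P$ when $L\ge L_0$.

**Step 3: the mixture.** Let $\bar P$ be the average of $P_\omega$ over uniform $\omega$. We claim that, until exhaustion, the signs are independent given the past and have posterior means $\mu_i$.

This holds initially. Given it at date $t$, the likelihood ratio of the new observation relative to $P_0$ is $1-(\omega_i-\mu)\dot T_t(Y_t)$. This ratio involves only $\omega_i$, and its posterior average is one. By Bayes' rule the new posterior mean is $\mu-(1-\mu^2)\dot T_t(Y_t)$, which proves the claim.

Because each posterior average is one, $d\bar P/dP_0=1$ on paths without exhaustion. Consider $12n$ observations. Under $P_0$ each $\mu_i$ is a martingale, and only one of them moves at each date. So (8) gives, for their final values,

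$$E_0\sum_i\mu_i^2\le Cn(\delta_*^2+b^{2r+1})\le CN^d/C_1 .$$

Exhaustion requires $\sum_i\mu_i^2\ge N^d/4$. For large $C_1$ its probability is at most $1/6$. The total variation distance between $\bar P$ and $P_0$ on $12n$ observations is then at most $1/6$.

**Step 4: stationarity.** For each of these laws, concatenate independent blocks of length $12n$, keeping $\omega$ fixed and restarting the rule in each block. After each block insert one idle observation with probability $1/2$. The position within the cycle is a finite, irreducible, aperiodic Markov chain. Run it in its stationary law.

The resulting process is stationary. It is absolutely regular, because the chain is and the blocks are independent given the chain. The error density given the observed past is a mixture, over positions, of densities satisfying Assumption 3. That assumption is preserved by mixing. The stated independence of $Z_t$ is also preserved, so Assumptions 1–5 hold.

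With probability at least $5/6$, dates $1,\dots,n$ fall in one block. The position has the same law under every hypothesis. Hence the null law and the mixture law of the sample are within $1/3$ in total variation. The two error probabilities of any test between them add to at least $2/3$. So every estimator errs by at least $|\beta_*|/2$, with probability at least $1/3$, under one of our laws.

Choices (a) and (b) give the second and third exponents in $\nu$. For the first, take independent observations with $X_t=0$ and $g=0$. Compare $F_*$ with $F_*-\tau\zeta_tH$, where now $\tau=c_2n^{-1/2}$. The conditional quantiles are $0$ and $\tau\zeta_t$. The chi-square distance per observation is at most $Cc_2^2/n$, so the same testing argument applies for small $c_2$. ∎

### Corollary

Proposition 2 gives the lower bounds. Let $x_n=n^{-\nu}$, multiplied by $\log^3n$ if $s=s_*$. Suppose that $\mathcal R_n/x_n\to\infty$ along a subsequence. Along it, take $\lambda=\max(1/\log n,\ x_n/\mathcal R_n)$. Proposition 1 then gives a uniform error $O_p(\sqrt{x_n\mathcal R_n})=o_p(\mathcal R_n)$, which contradicts the definition of $\mathcal R_n$. Finally, $\nu=1/2$ if and only if $4rs\ge d(2r+1)$. ∎

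### Proposition 3

(i) We have $\mathcal I\succeq L^{-2}E\operatorname{Var}(Z_t|X_t)$, so $\mathcal I$ is nonsingular. Put $w_t^*=f_t(Z_t-\Gamma_t)$. Lemmas 7 and 8 give $n^{-1}\sum_tE|w_t-w_t^*|^2\to0$.

Absolute regularity implies ergodicity, and $E[f_tw_t^*|X_t]=0$. By the ergodic theorem, $J^\circ$ and $n^{-1}\sum w_tw_t'$ both converge to $\mathcal I$ in probability. Lemma 6 therefore applies, and its remainder is $o_p(n^{-1/2})$ as in Proposition 1.

By orthogonality of martingale differences, $n^{-1/2}\sum(w_t-w_t^*)\psi(\varepsilon_t)=o_p(1)$. The variables $w_t^*\psi(\varepsilon_t)$ are stationary, ergodic, bounded martingale differences with variance $q(1-q)\mathcal I$. Their normalized sum is asymptotically normal with that variance (Billingsley 1961).

(ii) The variable $U_t=F_t(\varepsilon_t)$ is uniform and independent of $\mathcal G_t$. The log likelihood ratio of (2) is

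$$\sum_t\log\big[1-\{F_t(\tau_t)-q\}\dot\Psi(U_t)\big].$$

Here $F_t(\tau_t)-q=f_t\tau_t+O(1/n)$ and $E\dot\Psi(U_t)=0$. Expanding the logarithm gives local asymptotic normality. The score is $-f_t(Z_t-u(X_t))\dot\Psi(U_t)$, and the information is

$$\mathcal I_{u,\Psi}=\int_0^1\dot\Psi^2\cdot E[f_t^2(Z_t-u(X_t))(Z_t-u(X_t))'].$$

By Hájek's (1970) theorem, the limit law of a regular estimator is the convolution of $\mathcal N(0,\mathcal I_{u,\Psi}^{-1})$ with a probability law. Let $u\to\Gamma$ in mean square. Let $\dot\Psi$ tend in $L^2$ to the function equal to $1/q$ on $(0,q)$ and to $-1/(1-q)$ on $(q,1)$. Then $\mathcal I_{u,\Psi}^{-1}\to\mathcal V$, which proves the bound.

Finally, $-E[\psi(\varepsilon_t)\dot\Psi(U_t)]=\Psi(q)=1$. The covariance of the influence function in (i) with the score is therefore the identity matrix. Le Cam's third lemma shows that $\hat\beta$ is regular. ∎

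### Proposition 4

Take $\bar f_t=\hat f_t$, so that (4) is immediate. The $i$th summand defining $\hat f_t$ has conditional mean $f+O(n^{-1/3}+|\Delta_i|)$ and conditional variance $O(n^{1/3})$. By Lemma 2, for $t>1$,

$$E(\hat f_t-f)^2\le C\Big\{n^{-2/3}+\frac{n^{1/3}+n\delta^2}{t-1}\Big\}.$$

Hence $\sigma^2\le C(n^{-2/3}+\delta^2)\log n$. So (5) holds, as does the hypothesis of Lemma 7.

Since $s>d/2$, the terms $2^{-js}\rho_j$ decrease geometrically and $\mathcal B\le C\lambda^{-1/2}\delta^2$. Also $\delta\le n^{-1/4-c}$ for some $c>0$. Thus $\mathcal B+\sigma\delta=o(n^{-1/2})$. Lemmas 5 and 6 give the first claim. The proof of Proposition 3, which no longer needs Lemma 8, gives the second. ∎

### Lemmas

Assumptions 1–3 are in force in all the lemmas.

**Lemma 1.** *(i) We have $|\phi_j(x)|\le C$. For any sequence of regressors, $\sum_th_{tj}\le Ck_j$ and $\sum_t\xi_t'M_t^{-1}\xi_t\le Ck$.*

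*(ii) There are functions $g_j$ with $\sup|g-g_j|\le C2^{-js}$ and vectors $\theta_j$ such that*

$$g_{j_0}=\theta_{j_0}'\phi_{j_0},\qquad |\theta_{j_0}|^2\le Ck,$$

$$g_j-g_{j-1}=\theta_j'\phi_j,\qquad \|\theta_j\|_{A_{nj}}\le C\sqrt n\,2^{-js}\qquad(j>j_0).$$

*Proof.* (i) The first bound follows from $|\pi_j|\le C$. For $j>j_0$, we have $h_{tj}\le|\phi_{tj}|^2\le Ck_j/n$.

For $j=j_0$, the identity $h_{tj}=1-\det A_{t-1,j}/\det A_{tj}$ gives $\sum_th_{tj}\le\log\det A_{nj}$. By Hadamard's inequality and the concavity of the logarithm,

$$\log\det A_{nj_0}\le C\sum_{i\le j_0}k_i\log\big(1+n2^{-i(2s+d)}\big)\le C\sum_{i\le j_0}k_i(1+j_0-i)\le Ck.$$

For $M_n$, the coordinates of $Z_t$ add at most $K\log(1+n)\le Ck$.

(ii) On each cube of side $2^{-i}$, let $g_i$ be the Taylor polynomial of $g$ of degree $\underline s$ at a corner. Put $g_{-1}=0$. Then $g_i-g_{i-1}$ is a polynomial on each such cube and is bounded by $C2^{-is}$. By equivalence of norms on polynomials, its coefficients on $\pi_i$ are at most $C2^{-is}$. There are at most $Ck_i$ of them, and the bounds follow from the scaling of $\phi_j$. ∎

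**Lemma 2.** *With $\vartheta^*=(\beta_0',\theta_{j_0}')'$,*

$$\sum_tE\Delta_t^2+E\|\vartheta_n-\vartheta^*\|_{M_n}^2\le Cn\delta^2.$$

*Proof.* Since $|\xi_t'\vartheta^*|\le2L+C\delta\le3L$, the projection does not increase the distance to $\vartheta^*$. Put $\Delta_t^*=\xi_t'\vartheta^*-\hat m_t=\Delta_t+O(\delta)$. Expanding the update gives

$$\|\vartheta_t-\vartheta^*\|_{M_t}^2\le\|\vartheta_{t-1}-\vartheta^*\|_{M_{t-1}}^2+\Delta_t^{*2}-40L^4\psi_t\Delta_t^*+C\xi_t'M_t^{-1}\xi_t .$$

We have $E_t\psi_t=\int_{-\Delta_t}^0f_t(e)\,de$ and $|\Delta_t|\le5L$. Also $f_t(e)\ge1/(2L)$ for $|e|\le1/(2L^2)$. Hence $\Delta_tE_t\psi_t\ge\Delta_t^2/(20L^4)$ and $|E_t\psi_t|\le L|\Delta_t|$. It follows that

$$E_t[\Delta_t^{*2}-40L^4\psi_t\Delta_t^*]\le-\Delta_t^2+C\delta|\Delta_t|+C\delta^2\le-\tfrac12\Delta_t^2+C\delta^2.$$

Sum over $t$ and use Lemma 1. ∎

**Lemma 3 (balance).** *Let $V_{tj}=S_{tj}'A_{tj}^{-1}S_{tj}$. Then*

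$$E\operatorname{tr}V_{nj}\le Cn/\eta_j,\qquad \sum_tE|\gamma_{tj}|^2\le Cn\eta_j .$$

*Moreover, there is a symmetric random matrix $R$ with $E|R|\le C\sqrt\lambda\,n$ such that*

$$\sum_t\bar f_t(\gamma_tw_t'+w_t\gamma_t')+R\succeq0,\qquad \sum_t\bar f_ta_t|\gamma_t|\le L^2n+\tfrac12\operatorname{tr}R .$$

*Proof.* The Sherman–Morrison formula gives

$$V_{tj}=V_{t-1,j}-\frac{\gamma_{tj}\gamma_{tj}'}{\eta_j^2(1-h_{tj})}+\frac{D_{tj}}{\eta_j}(\gamma_{tj}w_t'+w_t\gamma_{tj}')+D_{tj}^2h_{tj}w_tw_t'.$$

Multiply by $\eta_j$ and sum over $t$ and $j$. This yields

$$\sum_j\Big(\eta_jV_{nj}+\eta_j^{-1}\sum_t\gamma_{tj}\gamma_{tj}'\Big)\preceq\sum_t\bar f_t(\gamma_tw_t'+w_t\gamma_t')+R,\tag{9}$$

where

$$R=\sum_{j,t}\big\{(D_{tj}-\bar f_t)(\gamma_{tj}w_t'+w_t\gamma_{tj}')+\eta_jD_{tj}^2h_{tj}w_tw_t'\big\}.$$

Put $Q_j=\eta_j^{-1}\sum_tE|\gamma_{tj}|^2$ and $Q=\sum_jQ_j$. These are finite because all variables are bounded for fixed $n$. By (4), (6), Lemma 1 and $\eta_j\rho_j^2=\lambda_j$,

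$$E|R|\le C\sum_j\big(\sqrt{\lambda_jnQ_j}+\lambda_jn\big)\le C\big(\sqrt{\lambda nQ}+\lambda n\big).$$

Since $|Z_t|\le1$,

$$w_t'\gamma_t\le a_t\chi_t|\gamma_t|(1-|\gamma_t|)\le a_t(1-|\gamma_t|).$$

Taking traces and expectations in (9) therefore gives

$$\sum_j\eta_jE\operatorname{tr}V_{nj}+Q\le Cn+C\sqrt{nQ}.$$

Hence $Q\le Cn$, and the three moment bounds follow. The remaining two claims hold because the left side of (9) is positive semidefinite. ∎

**Lemma 4 (stability).** *Define the $\mathcal F_t$-measurable function $G_t(x)=\sum_j\eta_jS_{tj}'A_{tj}^{-1}\phi_j(x)$. For each fixed $l\ge1$,*

$$\frac1n\sum_{t>l}E|\gamma_t-G_{t-l}(X_t)|\le C_l\sqrt\lambda .$$

*Proof.* Put $B_{tj}=\eta_jA_{tj}^{-1}S_{tj}$. Direct calculation gives

$$\gamma_{tj}=(1-h_{tj})B_{t-1,j}'\phi_{tj},\qquad B_{tj}-B_{t-1,j}=A_{tj}^{-1}\phi_{tj}\Big(\eta_jD_{tj}w_t-\frac{\gamma_{tj}}{1-h_{tj}}\Big)'.$$

As $|\phi_{tj}|\le C$ and $A_{t-1,j}\succeq I$, we have $1-h_{tj}\ge1/C$ and $A_{tj}\preceq CA_{t-1,j}$. So $|\phi_{tj}'A_{ij}^{-1}\phi_{ij}|\le C_l\sqrt{h_{tj}h_{ij}}$ for $t-l<i\le t$. Consequently

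$$|\gamma_{tj}-B_{t-l,j}'\phi_{tj}|\le C_l\sqrt{h_{tj}}\sum_{i=t-l+1}^t\big(\eta_j\sqrt{h_{ij}}\,|D_{ij}|+|\gamma_{ij}|\big).$$

Sum over $t$ and apply the Cauchy–Schwarz inequality, (4) and Lemmas 1 and 3. The expected sum is at most

$$C_l\sqrt{k_j}\big(\eta_j\rho_j\sqrt n+\sqrt{n\eta_j}\big)\le C_l\,n\sqrt{\lambda_j},$$

because $\eta_j\rho_j^2\le1$ and $k_j\eta_j\le n\lambda_j$. Finally, $\sum_j\sqrt{\lambda_j}\le C\sqrt\lambda$. ∎

**Lemma 5.** *Under Assumption 4, with probability tending to one, $J$ is invertible and $|J^{-1}|\le C$.*

*Proof.* Fix a unit vector $c$ and put $z_t=c'(Z_t-\gamma_t)$. Writing $Z_t=(Z_t-\gamma_t)+\gamma_t$ and using Lemma 3,

$$c'J^\circ c\ge\frac1n\sum_t\bar f_ta_t\chi_tz_t^2-o_p(1),\qquad \frac1n\sum_t\frac{\bar f_ta_t}{\chi_t}\le2L^2+o_p(1).$$

By the Cauchy–Schwarz inequality,

$$c'J^\circ c\ge\frac1{2L^2}\Big(\frac1n\sum_t\bar f_ta_t\min(1,|z_t|)\Big)^2-o_p(1).$$

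We have $\bar f_ta_t\ge L^{-2}-L|\bar f_t-f_t|$. By (5) and Lemma 4, the inner average is at least $L^{-2}n^{-1}\sum_{t>p}U_t-o_p(1)$, where

$$U_t=\min\{1,|c'(Z_t-G_{t-p}(X_t))|\}.$$

Let $y_t$ be $c'G_{t-p}(X_t)$ truncated to $[-1,1]$. Then $U_t\ge(c'Z_t-y_t)^2/4$, and $y_t$ is determined by $X_t$ and $\mathcal F_{t-p}$. Assumption 4 gives $E[U_t|\mathcal F_{t-p}]\ge1/(4L)$.

The bounded variables $U_t-E[U_t|\mathcal F_{t-p}]$ are uncorrelated at lags $p$ and beyond, so their average is $o_p(1)$. Hence $c'J^\circ c\ge1/(32L^8)-o_p(1)$. Since $J^\circ$ is bounded, a finite net extends this bound, with half the constant, to all unit vectors at once. Finally $J=J^\circ+o_p(1)$. ∎

**Lemma 6 (expansion).** *Suppose that $J$ is invertible with probability tending to one and $J^{-1}=O_p(1)$. With $\mathcal B=\sum_j2^{-js}\eta_j^{-1/2}$,*

$$J(\hat\beta-\beta_0)=\frac1n\sum_tw_t\psi(\varepsilon_t)+O_p(\mathcal B+\sigma\delta)+o_p(n^{-1/2}).\tag{10}$$

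*Proof.* **Step 1: the first stage errors.** In this step we omit the index $j_0$. Put $e=\tilde\beta-\beta_0$, $v=\tilde\theta-\theta_{j_0}$ and $y_t=Z_t'e+\phi_t'v$. Lemma 2 gives $|v|^2+\sum y_t^2=O_p(n\delta^2)$. Hence

$$\|v\|_{A_n}\le O_p(\sqrt n\,\delta)+\sqrt n\,|e|.$$

Let $\tilde S_t=\sum_{i\le t}(D_i-E_iD_i)\phi_iw_i'$. The matrices $A_t$ are predictable and increasing, so

$$E\operatorname{tr}\tilde S_n'A_n^{-1}\tilde S_n\le\sum_tE[D_t^2h_t|w_t|^2]\le Cn\rho^2\le Cn/\eta .$$

The matrix $\bar J=n^{-1}\sum(E_tD_t)w_tZ_t'$ equals $J+o_p(1)$. Using Lemma 3,

$$\bar Je=\frac1n\sum_t(E_tD_t)w_ty_t-\frac1n(S_n-\tilde S_n)'v=O_p(\delta)+O_p(\eta^{-1/2})(\delta+|e|).$$

As $\eta\to\infty$, we get $e=O_p(\delta)$, and then $\|v\|_{A_n}=O_p(\sqrt n\,\delta)$.

**Step 2: the score.** With $\tilde g=\tilde\theta'\phi_{j_0}$, definition (3) gives

$$J(\hat\beta-\beta_0)=\frac1n\sum_tw_t(\psi_t-D_t\Delta_t)+\frac1n\sum_tw_tD_t(g-\tilde g)(X_t).$$

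In the first average, replacing $D_t$ by $f_t$ costs $O_p(\rho_{j_0}\delta+\sigma\delta)$, by (6) and Lemma 2. The difference $\psi_t-\psi(\varepsilon_t)$ has conditional mean $f_t\Delta_t+O(\Delta_t^2)$. Its conditional second moment is at most $L|\Delta_t|$. So the first average equals

$$\frac1n\sum_tw_t\psi(\varepsilon_t)+O_p\big(\rho_{j_0}\delta+\sigma\delta+\delta^2+\sqrt{\delta/n}\big).$$

By (5), $\delta^2\le C\rho_{j_0}\delta\le C\mathcal B$.

**Step 3: the bias.** In the second average write

$$g-\tilde g=(g_{j_0}-\tilde g)+\sum_{j>j_0}(g_j-g_{j-1})+(g-g_{j_1}).$$

The first part contributes $-n^{-1}S_{nj_0}'v$. This is $O_p(\delta\eta_{j_0}^{-1/2})$ by Lemma 3 and Step 1.

For the part of index $j$, two applications of (6) replace $D_t$ by $D_{tj}$, at an expected cost of at most $C\rho_j2^{-js}$. What remains is $n^{-1}S_{nj}'\theta_j$. Its expected norm is at most $C2^{-js}\eta_j^{-1/2}$, by Lemmas 1 and 3. Note that $\rho_j\le\eta_j^{-1/2}$.

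By (6), the last part contributes at most $C2^{-j_1s}$ in expected norm. This is at most $C\mathcal B$, because $\rho_{j_1}\ge2^{-d/2}$. Adding the bounds proves (10). ∎

**Lemma 7.** *Under Assumption 5, if $n^{-1}\sum_tE(a_t-f_t)^2\to0$, then*

$$\frac1n\sum_tE|w_t-f_t(Z_t-\Gamma_t)|^2\to0 .$$

*Proof.* Note that $|\Gamma|\le1$. The map $\Lambda(\gamma,x)=(\gamma-\Gamma(x))/\max(1,|\gamma|)$ is bounded by 2 and is 2-Lipschitz in $\gamma$. We have the identity

$$a_t\bar f_t\chi_t|\gamma_t-\Gamma_t|^2=a_t\bar f_t(Z_t-\Gamma_t)'\Lambda(\gamma_t,X_t)-\bar f_tw_t'\gamma_t+\bar f_tw_t'\Gamma_t.\tag{11}$$

We take expectations, average over $t$, and treat the three terms on the right in turn.

*First term.* Fix $l$. By the hypothesis, (5) and Lemma 4, we may replace $a_t\bar f_t$ by $f_t^2$, and $\gamma_t$ by $G_{t-l}(X_t)$, at cost $o(1)$.

Given $\epsilon>0$, approximate $f_t^2$ within $\epsilon$ in mean by a function, with values in $[0,L^2]$, of the observations dated $t-l_0,\dots,t$. Take $l>l_0$. After this approximation, replacing $G_{t-l}$ by an independent copy changes the expectation by at most $C\operatorname{mix}(l-l_0)$. With the independent copy, and with $f_t^2$ restored, the expectation is zero, because $E[f_t^2(Z_t-\Gamma_t)|X_t]=0$.

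The average is thus at most $C\{\epsilon+\operatorname{mix}(l-l_0)\}+o(1)$ in absolute value. Letting $n\to\infty$, then $l\to\infty$, then $\epsilon\to0$ shows that it tends to zero.

*Second term.* By Lemma 3, its average is at most $C\sqrt\lambda$.

*Third term.* Let $u$ be a real polynomial. Lemma 1(ii), applied to $u$, gives $u=\theta_u'\phi_{j_0}+O(\delta)$ with $\|\theta_u\|_{A_{nj_0}}\le C_u\sqrt n$. By (6) and Lemma 3,

$$E\Big|\frac1n\sum_t\bar f_tw_tu(X_t)\Big|\le C_u\big(\delta+\rho_{j_0}+\eta_{j_0}^{-1/2}\big)\to0.$$

Polynomials are dense in $L^1$ of the law of $X_t$, and $\bar f_tw_t$ is bounded. The same limit therefore holds for each coordinate of $\Gamma$ in place of $u$.

It follows that the average expectation of the nonnegative left side of (11) tends to zero. Since $1/\chi_t\le1+|\gamma_t-\Gamma_t|$, that side is at least $\frac12a_t\bar f_t\min(1,|\gamma_t-\Gamma_t|^2)$. Using $a_t\bar f_t\ge L^{-2}-L|\bar f_t-f_t|$, we obtain

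$$\frac1n\sum_tE\min(1,|\gamma_t-\Gamma_t|^2)\to0.$$

Finally, $\gamma\mapsto(Z_t-\gamma)/\max(1,|\gamma|)$ is bounded and Lipschitz, and it equals $Z_t-\Gamma_t$ at $\gamma=\Gamma_t$. This gives the claim. ∎

**Lemma 8.** *Under Assumption 5, the weights of Section 4 satisfy $n^{-1}\sum_tE(a_t-f_t)^2\to0$.*

*Proof.* By stationarity, $f_t$ is a fixed bounded measurable function of the complete history. The indicators of the sets $O_i$ span a dense subspace of $L^2$ under any law on $\mathbb R^{\mathbb N}$. So, given $\epsilon>0$, there is a fixed vector $\alpha^*$ with finitely many nonzero entries such that $E(\iota_t'\alpha^*-f_t)^2\le\epsilon$ for all $t$ beyond a fixed date.

Put $x_t=\iota_t'\alpha_{t-1}$, $x_t^*=\iota_t'\alpha^*$ and $\bar D_t=E_tD_t$. We have $|\iota_t|\le1$ and

$$2(\bar D_t-x_t)(x_t-x_t^*)=(\bar D_t-x_t^*)^2-(\bar D_t-x_t)^2-(x_t-x_t^*)^2 .$$

Expanding the update therefore gives

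$$E_t|\alpha_t-\alpha^*|^2\le|\alpha_{t-1}-\alpha^*|^2+n^{-1/2}\{(\bar D_t-x_t^*)^2-(x_t-x_t^*)^2\}+\frac{C}{nb_{j_0}}.$$

Summing over $t$,

$$\frac1n\sum_tE(x_t-x_t^*)^2\le\frac{|\alpha^*|^2}{\sqrt n}+\frac1n\sum_tE(\bar D_t-x_t^*)^2+\frac C{\sqrt n\,b_{j_0}}.$$

By (4), (5) and $b_{j_0}\ge n^{-1/3}$, the right side has upper limit at most $\epsilon$. Truncating $x_t$ to $[1/L,L]$ does not increase its distance to $f_t$. Hence $\limsup n^{-1}\sum_tE(a_t-f_t)^2\le4\epsilon$, and $\epsilon$ is arbitrary. ∎
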